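# How many observations does the nonnegative hierarchical lasso need?

Claude

*Autonomous unpublished manuscript*

The nonnegative hierarchical lasso uses a mixed $(1,\frac12)$-penalty to exploit sparsity both between and within groups. We ask how many observations this saves over the lasso. For a standard Gaussian design, we determine the sample size that its global minimizer needs for exact recovery, up to absolute constants, for every nonnegative coefficient vector and every partition of the predictors. When an explicit entropy term is negligible, we prove a sharp phase transition and give its location.

The penalty can lose polynomially even when the grouping is correct. Suppose that $g$ groups of size $m$ each contain $k$ nonzero coefficients, all equal, and that the entropy term is negligible. The threshold is asymptotic to $c_*gk^{1/3}m^{2/3}$, with $c_*\approx0.42$, when $k\ll m\ll g^3k$. It is asymptotic to $2(g^3+g^2-g)k\log(m/(g^3k))$ when $m\gg g^3k$. Below a constant fraction of these sample sizes, no tuning parameter makes the estimator appreciably better than the zero vector.

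**Keywords and phrases:** Nonnegative hierarchical lasso, Group bridge, Bi-level selection, Sample complexity, Phase transition.

## 1. INTRODUCTION

We study the regression model

$$y=X\beta+\epsilon,\tag{1}$$

in which $X$ is $n\times p$, the vector $\beta$ is nonnegative, and the predictors are partitioned into groups $A_1,\dots,A_J$ of sizes $p_1,\dots,p_J$. Often only a few groups matter, and only a few predictors within each of them. Huang et al. [1] introduced the group bridge for this situation. Zhou and Zhu [2] obtained its square-root case by factoring each coefficient into a group part and an individual part. Motivated by index tracking, Xie and Yang [3] added sign constraints and studied

$$\hat\beta\in\arg\min_{b\ge0}\ \frac1{2n}\|y-Xb\|_2^2+\lambda P(b),\qquad P(b)=\sum_{j=1}^J\|b_{A_j}\|_1^{1/2}.\tag{2}$$

They gave oracle inequalities under a restricted eigenvalue condition. Hu et al. [4] proved recovery bounds for general $\ell_{p,q}$ penalties under a related condition. These are sufficient conditions on the design. They do not tell us whether (2) needs fewer observations than the lasso, which ignores the groups.

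For convex penalties this comparison is well understood. The lasso needs order $s\log(ep/s)$ Gaussian observations for $s$ nonzero coefficients, and Amelunxen et al. [5] located the transition for general convex programs. Huang and Zhang [6] showed that the group lasso helps when the selected groups are well filled. Cai et al. [7] proved that order $g\log(J/g)+s\log(egm)$ observations suffice for the sparse group lasso when $g$ groups of size $m$ are nonzero.

One might expect a concave penalty to do at least as well, in view of the results of Chartrand and Staneva [8] on $\ell_q$ minimization. Wang et al. [9] showed that $\ell_q$ can nevertheless lose a constant factor to $\ell_1$ for a fixed support and sign pattern. Zheng et al. [10] studied its global minimizer by the replica method. Powers of the group size appear in the widths and entropy numbers of mixed-norm balls computed by Dirksen and Ullrich [11] and Mayer and Ullrich [12]. To our knowledge, neither a sharp threshold nor matching upper and lower sample size bounds are known for the mixed penalty in (2).

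This paper makes three contributions. Firstly, we locate the phase transition of the nonconvex problem by a formula involving only univariate normal integrals. Secondly, we find the order of the required sample size for every $\beta$ and every partition. Thirdly, we compute the exact constants for equal coefficients and show that the failure persists under noise. In particular, (2) can need order $s^3$ observations where the lasso needs order $s\log s$.

Our proofs use Gordon's theorem [13], as in Chandrasekaran et al. [14], and the kinematic bound of [5]. The link between recovery thresholds and scalar denoising was developed by Donoho et al. [15]. Lemma A.3 is a nonnegative version of the quotient properties of Wojtaszczyk [16] and Saab and Yılmaz [17].

Section 2 defines the relevant quantities, Section 3 states the theorems, and Section 4 compares the method with the lasso. Section 5 discusses limitations, and the Appendix contains the proofs.

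## 2. EXACT RECOVERY BY THE NONNEGATIVE HIERARCHICAL LASSO

Let $\beta\neq0$ have support $S$, with $s=|S|$, and let its nonzero groups be $A_1,\dots,A_g$. Put

$$B=\bigcup_{j\le g}A_j,\qquad k_j=|S\cap A_j|,\qquad a_j=\|\beta_{A_j}\|_1,\qquad p_{\max}=\max_jp_j .$$

The vector $b_I$ equals $b$ on $I$ and zero elsewhere, and $\|\cdot\|$ is the Euclidean norm. The letters $c,C$ denote positive absolute constants that may change from line to line. A subscript indicates dependence on a parameter.

We say that recovery *succeeds* if every $b\ge0$ with $Xb=X\beta$ and $b\ne\beta$ has $P(b)>P(\beta)$. It *fails* if some such $b$ has $P(b)<P(\beta)$. These noiseless notions govern the estimator (2).

**Lemma 2.1.** *Fix $X$. If recovery succeeds, then $\hat\beta\to\beta$ as $\lambda\to0$ and $\|\epsilon\|^2/\lambda\to0$. If it fails, there is a neighborhood of $\beta$ that contains no minimizer of (2), for any $y$ and any $\lambda>0$.*

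Let $z\sim N(0,I_p)$ and $Z\sim N(0,1)$. Call a square-integrable random vector $b=b(z)\ge0$ *admissible* if $P(\mathbb Eb)\le P(\beta)$ and $\mathbb E\|b-\beta\|^2>0$. Define

$$n^*=\sup_{b\text{ admissible}}\frac{(\mathbb E\,z^Tb)^2}{\mathbb E\|b-\beta\|^2}.\tag{3}$$

**Lemma 2.2.** *The supremum in (3) may be restricted to the rules*

$$b_i=\big(\beta_i+(z_i-\tau_j)/\mu\big)_+,\qquad i\in A_j,\tag{4}$$

*with $\mu>0$ and $\tau_j\in(-\infty,\infty]$. That is,*

$$n^*=\sup_{\mu,\tau}\frac{\big\{\sum_j\sum_{i\in A_j}\mathbb P(Z>\tau_j-\mu\beta_i)\big\}^2}{\sum_j\sum_{i\in A_j}\mathbb E\big[\max(Z-\tau_j,-\mu\beta_i)^2\big]}$$

*subject to $\sum_j\{\sum_{i\in A_j}\mathbb E(\mu\beta_i+Z-\tau_j)_+\}^{1/2}\le\sqrt\mu\,P(\beta)$.*

We also need to measure how much penalty a perturbation of $\beta$ can save. Define the scale-invariant quantity

$$\kappa=\sup_{0\le h\le\beta,\ h\ne0}\frac{\{P(\beta)-P(\beta-h)\}^{4/3}}{\|h\|^{2/3}}.$$

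Since $P$ is monotone,

$$P(\beta)-P(b)\le\kappa^{3/4}\|(\beta-b)_+\|^{1/2}\qquad\text{for all }b\ge0.\tag{5}$$

Subadditivity and Hölder's inequality give $P(\beta)-P(\beta-h)\le P(h)\le(\sum_jk_j^{1/3})^{3/4}\|h\|^{1/2}$. Together with the choice $h=\beta$, this yields

$$1\le P(\beta)^{4/3}\|\beta\|^{-2/3}\le\kappa\le\sum_jk_j^{1/3}\le s.\tag{6}$$

## 3. SAMPLE SIZE PROPERTIES

We assume throughout that

(A1) the entries of $X$ are independent standard normal variables.

### 3.1 Arbitrary coefficients and groups

Define

$$L=\min_{t\ge0}\sum_{j\le g}\Big(\frac{tk_j}{a_j}+p_je^{-t/a_j}\Big),\qquad \Lambda=\kappa\log\frac{ep}{\kappa},\qquad W=\Lambda+\sum_{j\le g}\log(ep_j),$$

$$\Gamma=\begin{cases}\displaystyle\min_{x\ge0}\Big\{\kappa x^{2/3}+\sum_{j:\,p_j>x}p_j\Big\},&p_{\max}\le\kappa^3,\\[2mm] \kappa^3\log(ep_{\max}/\kappa^3),&p_{\max}>\kappa^3.\end{cases}$$

**Theorem 3.1.** *Let $0<\eta<1$.*

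*(i) If $n\ge(1+\eta)n^*+C_\eta W$, recovery succeeds with probability at least $1-e^{-c\eta^2n}$.*

*(ii) If $n\le(1-\eta)n^*-C_\eta\log(ep)$, recovery fails with probability at least $1-4e^{-c\eta^2n^*}$.*

Since $\log(ep)\le W$, there is a sharp transition at $n^*$ whenever $W=o(n^*)$. The next theorem needs no such condition.

**Theorem 3.2.** *We have $c(L+\Gamma)\le n^*\le C(L+\Gamma)$. Put*

$$N=L+\Gamma+\Lambda .$$

*If $n\ge CN$, recovery succeeds with probability at least $1-e^{-cn}$. If $n\le cN$, it fails with probability at least $1-4e^{-cN}$.*

**Remark 3.1.** Each term of $N$ corresponds to one kind of competitor to $\beta$. For $L$, a small amount of mass moves to null predictors inside the true groups. For $\Gamma$, part of the signal is rebuilt from a few large groups. For $\Lambda$, it is rebuilt from individual predictors scattered over all groups.

### 3.2 Equal coefficients

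We now add the following condition.

(A2) All groups have size $m$, each of the $g$ nonzero groups contains $k$ nonzero coefficients, and all nonzero coefficients are equal.

Then (6) gives $\kappa=gk^{1/3}$. Moreover $L=gk\log(em/k)$ and

$$\Gamma=\begin{cases}gk^{1/3}m^{2/3},&m\le g^3k,\\ g^3k\log\big(em/(g^3k)\big),&m>g^3k.\end{cases}$$

In the two cases, $L/\Gamma$ is at most $(k/m)^{2/3}\log(em/k)$ and $(1+3\log g)/g^2$, respectively. Hence $N\asymp\Gamma+\Lambda$. Put

$$\theta=\max_{\tau>0}\ \tau\,\mathbb E(Z-\tau)_+^2\approx0.105,\qquad c_*=3(\theta/2)^{2/3}\approx0.42 .$$

**Theorem 3.3.** *Consider a sequence of problems satisfying (A2).*

*(i) If $m/(g^3k)\to\infty$, then $n^*\sim2(g^3+g^2-g)\,k\log\big(m/(g^3k)\big)$.*

*(ii) If $m/(g^3k)\to0$ and $m/k\to\infty$, then $n^*\sim c_*\,gk^{1/3}m^{2/3}$.*

*Suppose in either case that also $\Lambda=o(\Gamma)$, and fix $\eta\in(0,1)$. With probability tending to one, recovery succeeds for $n\ge(1+\eta)n^*$ and fails for $n\le(1-\eta)n^*$.*

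**Theorem 3.4.** *Assume (A2), and let $0<\eta<1$ and $n\le c_\eta N$. With probability at least $1-3e^{-n}$, simultaneously for all $\lambda>0$ and all $\epsilon$ with $\|\epsilon\|^2\le n\|\beta\|^2$, every minimizer of (2) satisfies*

$$\|\hat\beta-\beta\|\ge(1-\eta)\|\beta\| .$$

**Remark 3.2.** The exponents have a simple heuristic explanation. With unit coefficients, $P(\beta)=g\sqrt k$. One can interpolate $X\beta$ using about $\max(1,n/m)$ arbitrary groups and total mass about $\sqrt{ngk}$. This costs about $\max(1,n/m)^{1/2}(ngk)^{1/4}$, which is less than $P(\beta)$ until $n$ reaches the order of $\min(g^3k,\,gk^{1/3}m^{2/3})$.

## 4. COMPARISON WITH THE LASSO

With a single group, minimizing $P$ subject to $Xb=X\beta$ is the same as minimizing $\|b\|_1$. Our theorems then return the known requirement $N\asymp s\log(ep/s)$ of the nonnegative lasso.

**Case 1: two groups.** Assume (A2) with $J=g=2$, $k\to\infty$ and $m/k\to\infty$. The sharp threshold is $20k\log(m/k)$. Merging the groups gives the lasso threshold $4k\log(m/k)$. Using the grouping therefore multiplies the required sample size by five.

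**Case 2: one predictor per group.** Assume (A2) with $k=1$, $m=g^3$ and $J$ polynomial in $g$. Then $N\asymp s^3$, while the lasso needs order $s\log s$.

**Case 3: unequal magnitudes.** Take two groups of size $m$, each with one nonzero coefficient. Let the values be $1$ and $1/R$, where $1\le R\le m$. Then $\kappa\le2$ and $N\asymp L\asymp R\log(em/R)$. A vector with two nonzero entries can thus require order $p$ observations.

**Case 4: full groups.** Assume (A2) with $k=m$. Then $N\asymp gm+gm^{1/3}\log(eJ/g)$, against $gm\log(eJ/g)$ for the lasso. Here the grouping helps by an unbounded factor as $m$ and $J/g$ grow.

## 5. CONCLUDING REMARKS

Although $P$ has an $\ell_1$ norm inside each group, it does not attain the logarithmic dependence on group size of the sparse group lasso. The outer square root makes it too cheap to concentrate the fit in a few groups. The competitors constructed below are also feasible without sign constraints, so our lower bounds for exact recovery apply to the original hierarchical lasso [2].

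The results concern global minimizers, disjoint groups and independent Gaussian predictors. A local algorithm, such as the one in [3], may avoid the competitors we construct. When $W$ is not negligible compared with $n^*$, we have determined the order of the threshold but not its constant.

## APPENDIX: PROOFS OF THEOREMS

Write $\omega(T)=\mathbb E\sup_{\Delta\in T}z^T\Delta$. Besides Gaussian concentration and the Poincaré inequality $\operatorname{Var}f(z)\le\mathbb E\|\nabla f(z)\|^2$, we use the following facts.

(F1) If $T$ lies in the unit sphere, $t>0$ and $\sqrt{n-1}\ge\omega(T)+t$, then $\ker X$ misses $T$ with probability at least $1-e^{-t^2/2}$ [13, 14].

(F2) Let $\mathcal C$ be a closed convex cone with projection $\Pi$, and let $\delta=\mathbb E\|\Pi z\|^2$. If $t=\delta-n>0$, then $\ker X\cap\mathcal C\ne\{0\}$ with probability at least $1-4\exp\{-ct^2/(\delta+t)\}$ [5, Theorem 7.1].

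(F3) If $f$ is convex and $f(z)$ is integrable, then $\mathbb P\{f(z)\le\mathbb Ef(z)\}\ge1/2$ [18].

(F4) For subsets $T_1,\dots,T_M$ of the unit ball, Gaussian concentration gives $\omega(\bigcup_l T_l)\le\max_l\omega(T_l)+\sqrt{2\log M}$.

Put $M_0(\tau)=\mathbb P(Z>\tau)$ and $M_l(\tau)=\mathbb E(Z-\tau)_+^l$ for $l=1,2$. For $\tau,t\ge0$,

$$\mathbb EZ(Z-\tau)_+=M_0(\tau)=M_2(\tau)+\tau M_1(\tau),\quad M_2(\tau+t)\le e^{-\tau^2/2}M_2(t),\quad e^{-\tau^2}\le CM_0(\tau).\tag{7}$$

We also use that $x\log(ea/x)$ increases on $(0,a]$, and that $\log(ex)\le2\sqrt x$ for $x\ge1$. Let $w_i=a_j^{-1/2}$ for $i\in A_j$, $j\le g$, and $w_i=0$ otherwise. Thus $\|w_S\|^2=\sum_{j\le g}k_j/a_j$.

Minimizing each term of $L$ separately, and taking $b=\beta+\varsigma\operatorname{sign}(z_S)$ with small $\varsigma>0$ in (3), we obtain

$$L\ge\sum_{j\le g}k_j\log\frac{ep_j}{k_j}\ge\max\Big\{s,\sum_{j\le g}\log(ep_j)\Big\},\qquad n^*\ge\frac{2s}\pi.\tag{8}$$

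**Proof of Lemma 2.1.** Comparing the objective at $\hat\beta$ and at $\beta$ gives $\limsup P(\hat\beta)\le P(\beta)$ and $X\hat\beta\to X\beta$. Hence $\hat\beta$ is bounded, and under success its only limit point is $\beta$.

Under failure, take a competitor $b$ and $t\in(0,1)$ with $P(\beta+t(b-\beta))<P(\beta)$. Every $b'\ge0$ close enough to $\beta$ satisfies $b'\ge t\beta$. Then $b'+t(b-\beta)$ is nonnegative, has the same fitted values as $b'$, and by continuity has a smaller penalty. ∎

**Proof of Lemma 2.2.** Let $b$ be admissible with a positive ratio in (3). Replacing $b(z)$ by $b(-z)$ if necessary, assume $\mathbb Ez^Tb>0$. The ratio equals $\max_{\mu>0}V(\mu(b-\beta))$, where

$$V(\Delta)=\mathbb E(2z^T\Delta-\|\Delta\|^2).$$

Fix the maximizing $\mu$. The expected group sum of the rule (4) decreases continuously from $\infty$ to $0$ in $\tau_j$. So some rule $\tilde b$ of the form (4) has the same expected group sums as $b$.

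If $\tau_j=\infty$, both rules vanish almost surely on $A_j$. Otherwise $\mu(\tilde b_i-\beta_i)$ maximizes $2(z_i-\tau_j)x-x^2$ over $x\ge-\mu\beta_i$. Sum over $i$ and take expectations. The terms containing $\tau_j$ agree for the two rules, so

$$V(\mu(\tilde b-\beta))\ge V(\mu(b-\beta)).$$

Thus $\tilde b$ is admissible and its ratio is no smaller. Gaussian integration by parts gives the displayed formula. ∎

**Proof of Theorem 3.1(i).** Call $\Delta$ a *descent vector* if, for some $\mu>0$, the vector $b=\beta+\Delta/\mu$ satisfies $b\ge0$ and $P(b)\le P(\beta)$. Recovery succeeds if $\ker X$ misses the set $T$ of unit descent vectors. Write $\sigma_j(\Delta)=\sum_{i\in A_j}\Delta_i$.

*Step 1: reduction to few groups.* For $\Delta\in T$, applying (5) to $b_B$ gives $\sum_{j>g}\sigma_j^{1/2}\le\kappa^{3/4}$. Hence at most $\kappa$ null groups have $\sigma_j>\kappa^{-1/2}$. The restriction $v$ of $\Delta$ to the other null groups satisfies $v\ge0$, $\|v\|\le1$ and $\|v\|_1\le\sqrt\kappa$. Therefore

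$$z^Tv\le\tau\sqrt\kappa+\|(z-\tau)_+\|.$$

For $\tau^2=2\log(p/\kappa)$, the right side has mean at most $2\sqrt\Lambda$. Also, $\Delta-v$ is a descent vector.

Let $R$ range over sets consisting of $\{1,\dots,g\}$ and at most $\kappa$ further group indices. Let $T_R$ be the set of descent vectors of norm at most one that are supported on these groups. There are at most $e^\Lambda$ sets $R$, so (F4) gives

$$\omega(T)\le\max_R\omega(T_R)+C\sqrt\Lambda.\tag{9}$$

By Jensen's inequality, $r:=|R|\le\sum_{j\in R}\log(ep_j)\le W$.

*Step 2: discretization of the group sums.* Fix $R$ and $\xi\in(0,1)$, and put $\gamma=\xi/\sqrt r$. For each $\Delta\in T_R$ fix a valid $\mu$, and let $l=\min(\mu\beta,1)$ entrywise. Then $\Delta\ge-l$. Partition $T_R$ into classes according to the integers

$$q_j=\lfloor\sigma_j(\Delta)/\gamma\rfloor\quad(j\in R),\qquad\lfloor\|l\|_1/\gamma\rfloor .$$

With $x_j=\sqrt{p_j}/\xi$, we have $\sum_R|q_j|/x_j\le\sum_R(\sqrt r\|\Delta_{A_j}\|+1)\le2r$. The number of possible vectors $(q_j)$ is therefore at most

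$$e^{2r}\prod_{j\in R}\sum_{q\in\mathbb Z}e^{-|q|/x_j}\le e^{2r}\prod_{j\in R}(1+2x_j).$$

The last integer takes at most $1+p^{3/2}/\xi$ values. So there are at most $\exp(C_\xi W)$ classes.

*Step 3: the width of a class.* Fix a member $\Delta^0$ of a class, with associated $\mu^0$ and $l^0$. Let

$$F=\{\Delta':\ \Delta'\ge-l^0,\ \ \sigma_j(\Delta')\le\sigma_j(\Delta^0)\text{ for all }j,\ \ \|\Delta'\|\le1+3\xi\}.$$

If $\Delta'(z)$ maximizes $z^T\Delta'$ over $F$, then $\beta+\Delta'(z)/\mu^0$ is admissible or almost surely equal to $\beta$. Hence $\omega(F)\le(1+3\xi)\sqrt{n^*}$.

Let $\Delta$ be another member of the class. The vectors $l$ and $l^0$ are ordered entrywise, so $\|l-l^0\|_1\le\gamma$. Replacing $\Delta$ by $\max(\Delta,-l^0)$ thus changes it by at most $\gamma$ in $\ell_1$. Each group sum now exceeds $\sigma_j(\Delta^0)$ by at most $2\gamma$. Because $\Delta^0\ge-l^0$, we can remove this excess while staying above $-l^0$.

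The resulting $\Delta'$ differs from $\Delta$ by at most $3\gamma$ in $\ell_1$ on each group of $R$, and agrees with it elsewhere. It follows that $\Delta'\in F$ and

$$z^T(\Delta-\Delta')\le3\gamma\sum_{j\in R}\|z_{A_j}\|_\infty .$$

The right side has mean at most $C\sqrt W$. By (F4) and (9),

$$\omega(T)\le(1+3\xi)\sqrt{n^*}+C_\xi\sqrt W .$$

Take $\xi=\eta/30$ and $C_\eta$ large. Then $\omega(T)+1\le(1-c\eta)\sqrt n$, and (F1) applies. ∎

**Proof of Theorem 3.1(ii).** Take an admissible $b$ whose ratio exceeds $(1-\eta/4)n^*$. After multiplying it by a constant slightly below one, we may assume $P(\mathbb Eb)<P(\beta)$. By the proof of Lemma 2.2, we may further assume that $b$ has the form (4) and that $\Delta=\mu(b-\beta)$ satisfies $V(\Delta)\ge(1-\eta/4)n^*$.

Put $d_j=(\mathbb E\|b_{A_j}\|_1)^{1/2}$. These numbers play the role of the group factors in [2, 3]. Let $\mathcal Q$ be the simplex of vectors $b'\ge0$ that vanish on groups with $d_j=0$ and satisfy

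$$\sum_{j:\,d_j>0}\|b'_{A_j}\|_1/d_j\le\sum_jd_j .$$

By the Cauchy–Schwarz inequality, $P(b')\le\sum_jd_j<P(\beta)$ on $\mathcal Q$. So recovery fails if $\ker X$ contains a nonzero point of the polyhedral cone $\mathcal C$ generated by $\mathcal Q-\beta$.

The function $z\mapsto\sum_{j:\,d_j>0}\|b_{A_j}\|_1/d_j$ is convex with mean $\sum_jd_j$. By (F3), $b\in\mathcal Q$ with probability at least $1/2$. On that event,

$$\|\Pi z\|^2=\max_{x\in\mathcal C}(2z^Tx-\|x\|^2)\ge f(z):=2z^T\Delta-\|\Delta\|^2 .$$

Let $\nu=\mathbb Ez^T\Delta=\sum_i\mathbb P(b_i>0)$. From $V(\Delta)>0$ and $\nu^2\le n^*\mathbb E\|\Delta\|^2$ we get $\mathbb E\|\Delta\|^2\le2\nu\le4n^*$. Almost everywhere, $\partial_if=2z_i$ if $b_i>0$, and $\partial_if=2\Delta_i$ otherwise. The Poincaré inequality and (8) give

$$\operatorname{Var}f\le4\mathbb E\|\Delta\|^2+16\nu\log(ep)+4p\,\mathbb E\big(Z^2-4\log(ep)\big)_+\le Cn^*\log(ep).$$

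By Chebyshev's inequality, $\|\Pi z\|^2\ge V(\Delta)-C\sqrt{n^*\log(ep)}$ with probability at least $1/4$. Since $\operatorname{Var}\|\Pi z\|\le1$ and $V(\Delta)\le n^*$, it follows that

$$\delta\ge V(\Delta)-C\sqrt{n^*\log(ep)}\ge(1-\eta/2)n^*-C_\eta\log(ep).$$

Thus $t=\delta-n\ge\eta n^*/2$. As $n\le n^*$, we have $t^2/(\delta+t)\ge\eta^2n^*/8$, and (F2) completes the proof. ∎

The remaining theorems rest on four lemmas.

**Lemma A.1.** *For $0<\xi<1$ and $x,\tau_0\ge0$,*

$$\sqrt{n^*}\le\frac{7\sqrt L}\xi+\Big(\sum_{p_j>x}p_j\Big)^{1/2}+\frac{\tau_0\kappa^{3/2}+\sqrt{c_*\kappa}\,\big(xe^{-\tau_0^2/2}\big)^{1/3}}{(1-\xi)^2}.$$

*Proof.* For admissible $b$, put

$$\rho^2=\mathbb E\|b-\beta\|^2,\quad h=(\beta-\mathbb Eb)_+,\quad v=b_{S^c},\quad u_j=\mathbb E\|v_{A_j}\|_1,\quad\nu_j^2=\mathbb E\|v_{A_j}\|^2 .$$

Then $\|h\|^2+\sum_j\nu_j^2\le\rho^2$ and $P(\beta-h+\mathbb Ev)\le P(\beta)$. Increments of the square root decrease, so

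$$\sum_j\big(\sqrt{a_j+u_j}-\sqrt{a_j}\big)\le P(\beta)-P(\beta-h)\le\min\{\kappa^{3/4}\|h\|^{1/2},\ \|w_S\|\|h\|\}.$$

Call group $j$ *heavy* if $a_j\le\xi^2u_j$, and *light* otherwise. All null groups are heavy. The $j$th summand is at least $(1-\xi)\sqrt{u_j}$ for a heavy group, and at least $\xi u_j/(3\sqrt{a_j})$ for a light group. Hence

$$\sum_{\rm heavy}\sqrt{u_j}\le\frac{\kappa^{3/4}\|h\|^{1/2}}{1-\xi},\qquad\sum_{\rm light}\frac{u_j}{\sqrt{a_j}}\le\frac3\xi\|w_S\|\rho.\tag{10}$$

We now bound $\mathbb Ez^Tb$. The support contributes at most $\sqrt s\rho\le\sqrt L\rho$. Off the support, for every $\tau\ge0$,

$$\mathbb Ez^Tv_{A_j}\le\tau u_j+\sqrt{p_jM_2(\tau)}\,\nu_j.\tag{11}$$

For light groups, take $\tau^2=2t/a_j$, where $t$ attains $L$. By (7) and (10), they contribute at most $6\sqrt L\rho/\xi$. Heavy groups with $p_j>x$ contribute at most $(\sum_{p_j>x}p_j)^{1/2}\rho$, on taking $\tau=0$.

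For the other heavy groups, let $q=xe^{-\tau_0^2/2}$. Then $p_jM_2(\tau_0+t')\le\theta q/t'$ for all $t'>0$. Optimizing over $t'$ bounds (11) by

$$\tau_0u_j+3(\theta q/4)^{1/3}u_j^{1/3}\nu_j^{2/3}.$$

Hölder's inequality gives $\sum u_j^{1/3}\nu_j^{2/3}\le(\sum\sqrt{u_j})^{2/3}(\sum\nu_j^2)^{1/3}$. Also, $\|h\|^{1/3}(\rho^2-\|h\|^2)^{1/3}\le2^{1/3}3^{-1/2}\rho$. By (10), these groups contribute at most

$$\tau_0\sum_{\rm heavy}u_j+(1-\xi)^{-1}\sqrt{c_*\kappa}\,q^{1/3}\rho.\tag{12}$$

Finally, (10) gives $\sum_{\rm heavy}u_j\le(1-\xi)^{-2}\kappa^{3/2}\rho$. ∎

For lower bounds, let $I\subset S^c$ be nonempty, $0\le h\le\beta$ and $\tau,U>0$. Consider

$$b=\beta-h+\frac{U}{|I|M_1(\tau)}\big((z-\tau)_+\big)_I .$$

If this vector is admissible, then (3) and (7) give

$$\frac1{n^*}\le\frac{M_2(\tau)}{|I|M_0(\tau)^2}+\frac{\|h\|^2}{U^2}\frac{M_1(\tau)^2}{M_0(\tau)^2}\le\frac1{|I|M_0(\tau)}+\frac{\|h\|^2}{U^2\tau^2}.\tag{13}$$

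If $I$ meets at most $r$ groups, then $P(\mathbb Eb)\le P(\beta-h)+\sqrt{rU}$. So $U=\{P(\beta)-P(\beta-h)\}^2/r$ is allowed. Optimizing over $h$ shows that

$$\text{(13) holds with }\|h\|^2/U^2\text{ replaced by }r^2/\kappa^3.\tag{14}$$

**Lemma A.2.** *For some $r$, there are $r$ groups of total size $D\ge\Gamma/2$ such that $r^2\Gamma\le8\kappa^3\log(2eD/\Gamma)$.*

*Proof.* Suppose $p_{\max}\le\kappa^3$, so that $\Gamma\le\kappa^3$. Put $x=(\Gamma/(2\kappa))^{3/2}$. By the definition of $\Gamma$, the groups larger than $x$ have total size at least $\Gamma/2$. This total is reached with $r\le\lceil\Gamma/(2x)\rceil\le2(2\kappa^3/\Gamma)^{1/2}$ of them.

Otherwise take the largest group alone, and put $t=D/\kappa^3>1$. Then $D/\Gamma=t/\log(et)\ge\sqrt t/2$. Hence $\log(2eD/\Gamma)\ge\frac12\log(et)=\Gamma/(2\kappa^3)$. ∎

**Lemma A.3.** *Let $G$ be an $n\times D$ standard Gaussian matrix with $\ell=\log(D/n)\ge\ell_0$, where $\ell_0$ is a large absolute constant. With probability at least $1-2e^{-n}$, every $y\in\mathbb R^n$ equals $Gv$ for some $v\ge0$ with*

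$$\|v\|_1^2\le\frac{C\|y\|^2}\ell,\qquad\Big(\sum_i\sqrt{v_i}\Big)^4\le C\Big(1+\frac n\ell\Big)^2\frac{\|y\|^2}\ell .$$

*Proof.* Put $\alpha=\sqrt\ell/4$, $Q=\sqrt n+\sqrt\ell$ and $q=e^{-\ell/4}$. For a fixed unit vector $u$, a column satisfies $u^TG_i\ge2\alpha$ and $\|G_i\|\le Q$ with probability at least $M_0(\sqrt\ell/2)-e^{-\ell/2}\ge q$.

Take a $\sqrt q$-net of the sphere with at most $(3e^{\ell/8})^n$ points. By Chernoff's bound, every net point has at least $Dq/2$ such columns, except with probability

$$(3e^{\ell/8})^n\exp(-ne^{3\ell/4}/8)\le e^{-n}.$$

The spectral norm of $G$ is at most $3\sqrt D$, except with probability $e^{-D/2}\le e^{-n}$. Moving $u$ by at most $\sqrt q$ then changes at most $9Dq/\alpha^2<Dq/2$ of the products $u^TG_i$ by more than $\alpha$. So every unit vector $u$ has a column with $u^TG_i\ge\alpha$ and $\|G_i\|\le Q$.

Start from $y_0=y$. While $y_t\ne0$, choose such a column for $y_t/\|y_t\|$, and set $y_{t+1}=y_t-c_tG_i$ with $c_t=\alpha\|y_t\|/Q^2$. Then $\|y_{t+1}\|^2\le(1-\alpha^2/Q^2)\|y_t\|^2$. Summing geometric series gives

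$$\sum_tc_t\le2\|y\|/\alpha,\qquad\sum_t\sqrt{c_t}\le4Q\alpha^{-3/2}\|y\|^{1/2}.$$

Collecting the coefficients of each column produces $v$. ∎

**Lemma A.4.** *Let $0<\eta<1$ and $n\le c_\eta(\Gamma+\Lambda)$. With probability at least $1-2e^{-n}$, every $y\in\mathbb R^n$ equals $Xv$ for some $v\ge0$ with $P(v)^4\le\eta\kappa^3\|y\|^2/n$.*

*Proof.* If $\Gamma\ge\Lambda$, apply Lemma A.3 to the groups from Lemma A.2. For small $c_\eta$, we have $\ell\ge\max\{\ell_0,\log(2eD/\Gamma)\}$. Hence

$$P(v)^4\le r^2\|v\|_1^2\le C\kappa^3\|y\|^2/\Gamma\le Cc_\eta\kappa^3\|y\|^2/n .$$

If $\Lambda>\Gamma$, apply Lemma A.3 to all columns. Now $p/n\ge\sqrt{p/\kappa}/(4c_\eta)$, so $\ell\ge\max\{\ell_0,\frac12\log(ep/\kappa)\}$ and $n/\ell\le4c_\eta\kappa$. Since $P(v)\le\sum_i\sqrt{v_i}$ and $\kappa\ge1$, we again obtain $P(v)^4\le Cc_\eta\kappa^3\|y\|^2/n$. ∎

**Proof of Theorem 3.2.** *Upper bound on $n^*$.* Use Lemma A.1 with $\xi=1/2$. If $p_{\max}\le\kappa^3$, take $\tau_0=0$ and the $x$ attaining $\Gamma$. Otherwise take $x=p_{\max}$ and $\tau_0^2=2\log(p_{\max}/\kappa^3)$. In both cases $n^*\le C(L+\Gamma)$.

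*The bound $n^*\ge cL$.* If $B=S$, then $L=s$ and (8) suffices. Otherwise choose $t>0$ such that

$$K:=\sum_{i\in B\setminus S}M_0(\sqrt t\,w_i)=t\|w_S\|^2 .$$

Let $v=((z-\sqrt t\,w)_+)_{B\setminus S}$ and $b=\beta+\varsigma(v-\sqrt t\,w_S)$, with $\varsigma>0$ small enough that $b\ge0$. By (7), $\sqrt t\,w^T\mathbb Ev\le K$. Concavity therefore gives

$$P(\mathbb Eb)\le P(\beta)+\tfrac12w^T(\mathbb Eb-\beta)\le P(\beta).$$

Moreover $\mathbb Ez^Tb=\varsigma K$ and $\mathbb E\|b-\beta\|^2\le2\varsigma^2K$, so $n^*\ge K/2$. Inserting this $t$ in the definition of $L$ and using (7) and (8), we get $L\le s+CK\le Cn^*$.

*The bound $n^*\ge c\Gamma$.* By (8), we may assume $s\le\Gamma/4$. Let $I$ consist of the null predictors in the groups of Lemma A.2, so that $|I|\ge D/2$. For $\tau^2=\log(2eD/\Gamma)$, we have $|I|M_0(\tau)\ge c\Gamma$ and $r^2/(\kappa^3\tau^2)\le8/\Gamma$. Now apply (14).

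*Success.* By (8), $W\le\Lambda+L$. So Theorem 3.1(i) applies when $n\ge CN$.

*Failure.* Let $c_1$ be a small absolute constant. If $\Lambda\le c_1n^*$, then $\log(ep)\le c_1n^*$ and $N\le Cn^*$. Theorem 3.1(ii) with $\eta=1/2$ gives the claim.

Otherwise $N\le C\Lambda$. Failure persists when rows are deleted, so we may take $n=\lfloor cN\rfloor\ge1$. Choose a nonzero $h$ with $0\le h\le\beta$ and

$$\{P(\beta)-P(\beta-h)\}^4\ge\kappa^3\|h\|^2/2 .$$

Except with probability $e^{-2n}$, we have $\|Xh\|^2\le9n\|h\|^2$. Lemma A.4 with $\eta=1/20$ then supplies $v\ge0$ with $Xv=Xh$ and $P(v)<P(\beta)-P(\beta-h)$. The vector $\beta-h+v$ witnesses failure, with probability at least $1-3e^{-n}$. ∎

**Proof of Theorem 3.3.** Scale the nonzero coefficients to one.

(i) Put $H=g^3+g^2-g$ and $\tau_0^2=2\log(m/\kappa^3)$. Then $\kappa^3\le Hk\le2\kappa^3$ and $\tau_0\to\infty$.

For the upper bound, use the notation of the proof of Lemma A.1. For $j\le g$, let $\zeta_j=\|h_{A_j}\|_1/k$ and $\chi_j=\sqrt{1-\zeta_j}$, labeled so that $\zeta_1$ is smallest. For $j>g$, let $\chi_j=0$. Put

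$$t_j=(\chi_j^2+u_j/k)^{1/2}-\chi_j\ge0,\qquad Y=\sum_{j=2}^g\zeta_j\le g-1 .$$

Admissibility gives $\sum_j(\chi_j+t_j)\le g$. Since $\chi_j\ge1-\zeta_j$, it follows that $\chi_1+\sum_jt_j\le1+Y$. Hence

$$\frac1k\sum_ju_j=\sum_j(t_j^2+2t_j\chi_j)\le(1+Y)^2-\chi_1^2\le\zeta_1+(g+1)Y .$$

As $1+(g+1)^2(g-1)=H$, the Cauchy–Schwarz inequality gives $\sum_ju_j\le\sqrt{Hk}\,\|h\|$.

Take $\xi=1/2$ and $x=m$. By (12), the heavy groups contribute at most $\tau_0\sum_{\rm heavy}u_j+C\kappa^{3/2}\rho$ to $\mathbb Ez^Tb$. For the light groups, use (11) with $\tau=\tau_0+\sqrt{2\log g}$. Then $mM_2(\tau)\le\kappa^3/g$, and (10) gives $\sum_{\rm light}u_j\le6\sqrt{gk}\rho$. So they contribute at most $\tau_0\sum_{\rm light}u_j+C\kappa^{3/2}\rho$. The support contributes at most $\sqrt{gk}\rho$. Altogether,

$$\sqrt{n^*}\le(\tau_0+C)\sqrt{Hk}.$$

For the lower bound, let $h=\beta/(g+1)$ on $A_1$ and $h=\beta$ elsewhere. Take $I=A_1\setminus S$ and $U=Hk/(g+1)$. The mean of the vector preceding (13) is supported on $A_1$ and has sum $g^2k$, so that vector is admissible. Also $U^2/\|h\|^2=Hk$.

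For fixed $\xi\in(0,1)$ and $\tau=(1-\xi)\tau_0$, we have $|I|M_0(\tau)/(Hk\tau^2)\to\infty$. Thus (13) gives $n^*\ge(1-o(1))(1-\xi)^2Hk\tau_0^2$. Let $\xi\downarrow0$.

(ii) Here $L=o(\Gamma)$. Lemma A.1 with $x=m$ and $\tau_0=0$, followed by $\xi\downarrow0$, gives $n^*\le(c_*+o(1))\kappa m^{2/3}$.

Let $\tau$ attain $\theta$. Since $M_2'=-2M_1$, at this point $M_2=2\tau M_1=\theta/\tau$ and $M_0=3M_2/2$. Put

$$r=\big\lceil\tau\kappa\{2/(\theta m)\}^{1/3}\big\rceil .$$

Then $r\to\infty$ and $r=o(g)$. Let $I$ consist of the null predictors in $r$ groups, so that $|I|\sim rm$. By (14),

$$\frac1{n^*}\le\frac{4\tau}{9\theta|I|}+\frac{r^2}{9\tau^2\kappa^3}\sim\frac1{3\kappa}\Big(\frac2{\theta m}\Big)^{2/3}=\frac1{c_*\kappa m^{2/3}} .$$

Finally, $g\log(em)\le gk^{1/3}\log(em/k^{1/3})\le\Lambda$, so $W\le2\Lambda$. The last assertion of the theorem follows from Theorem 3.1. ∎

**Proof of Theorem 3.4.** Under (A2), we have $N\le C(\Gamma+\Lambda)$ and $P(\beta)^4=\kappa^3\|\beta\|^2$. Except with probability $e^{-2n}$, we have $\|X\beta\|\le3\sqrt n\|\beta\|$, and hence $\|y\|\le4\sqrt n\|\beta\|$ for every allowed $\epsilon$.

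Apply Lemma A.4 with $(\eta/4)^4$ in place of $\eta$. Each such $y$ then has a nonnegative interpolant $v$ with $P(v)\le\eta P(\beta)/2$. Since $v$ has zero residual, $P(\hat\beta)\le P(v)$ for every $\lambda>0$. By (5),

$$\|\hat\beta-\beta\|\ge(1-\eta/2)^2\|\beta\|\ge(1-\eta)\|\beta\| .\qquad∎$$
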